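# Short proofs of logarithmic Sobolev inequalities for the periodic Gross–Pitaevskii, NLS and KdV Gibbs measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blower proved logarithmic Sobolev and transportation inequalities for the Gibbs measure of the Gross–Pitaevskii equation on a bounded convex set of mean-zero fields in $H^{-s}(\mathbf T^2)$, for potentials $V\in H^{1+2s}$ and small coupling. We give a short proof which uses neither the Aida–Shigekawa perturbation theorem nor the theory of multiplicative systems. On the same set, it applies to every real coupling and every real $V$ with summable Fourier coefficients. The same lemmas give Blower's small-coupling theorems for the cubic NLS and KdV on $L^2$ balls over the circle, with better constants. In all three cases they give convergence of the Fourier truncations in $L^2$ transportation distance. They also yield a logarithmic Sobolev inequality for the focusing NLS on every $L^2$ ball over the circle when $2\le p<5$.

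**Classification:** 37L55; 35Q55

## 1. Introduction

The nonlinear Schrödinger, Korteweg–de Vries and Gross–Pitaevskii equations on $\mathbf T^D$ all have Hamiltonians of the form $\frac12\|u\|_{H^1}^2-U(u)$. As in [3, (3.4) and section 8], our fields have mean zero. Integrals over $\mathbf T^D$ use normalized Haar measure, and
$$\|u\|_{H^t}^2=\sum_{j\ne0}|j|^{2t}|\hat u(j)|^2 .$$
The phase space $X$ is $L^2(\mathbf T)$ when $D=1$, and $H^{-s}(\mathbf T^2)$ with $s>0$ when $D=2$. We write $P_n$ for the projection onto the frequencies $|j|\le n$.

Let $(e_k)$ be the trigonometric orthonormal basis of the real Hilbert space $H^1$. Let $\mu$ be the law on $X$ of $\sum_k x_ke_k$, where the $x_k$ are independent standard Gaussian variables. For a closed, bounded and convex $\Omega\subset X$ with $\mu(\Omega)>0$, put
$$\gamma=\mu(\,\cdot\mid\Omega),\qquad d\nu=Z^{-1}e^{U}d\gamma. \tag{1.1}$$
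When $Z=\int e^Ud\gamma$ is finite, $\nu$ is the Gibbs measure. Gibbs measures with a cutoff go back to Lebowitz, Rose and Speer [13] and Bourgain [7, 8].

**Definition** ($LSI(\alpha)$). A measurable $f:\Omega\to\mathbf R$ is *admissible* if, for each $k$, it is locally absolutely continuous inside almost every chord of $\Omega$ parallel to $e_k$. Put $|\nabla f|^2=\sum_k(\partial f/\partial x_k)^2$; this is $\|\nabla f\|^2_{H^{-1}}$ in the notation of [3]. The measure $\nu$ satisfies $LSI(\alpha)$ if
$$\mathrm{Ent}_\nu(f^2):=\int f^2\log\Bigl(f^2\Big/\int f^2d\nu\Bigr)d\nu\le\frac2\alpha\int|\nabla f|^2d\nu \tag{1.2}$$
for all admissible $f\in L^2(\nu)$.

By truncation and monotone convergence, it suffices to check (1.2) for bounded $f$. A differentiable $f$ with $|\nabla f|\in L^2(\nu)$ is admissible for the measures considered here, because an everywhere differentiable function of one variable with locally integrable derivative is locally absolutely continuous. Locally Lipschitz functions on $(\Omega,\|\cdot\|_X)$ are also admissible. Since $\|w\|_X\le\|w\|_{H^1}$, their metric gradient dominates $|\nabla f|$ almost everywhere. Thus (1.2) contains the versions of the inequality used in [3].

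The principal and hardest theorem of Blower [3] is Theorem 8.1, the logarithmic Sobolev and transportation inequalities for the Gross–Pitaevskii equation in 2D. The only proof known to us is the original one. It passes from finite to infinite dimensions by an integration by parts. It bounds the Fourier coefficients of $|u|^2$ by lattice sums over annuli and the contraction principle of Jakubowski and Kwapień [12] for multiplicative systems. It then invokes the perturbation theorem of Aida and Shigekawa [1], which contains the proof of the spectral gap.

We replace each of these steps by an elementary one.

- Conditioning on the *high* frequencies leaves a Gaussian measure on a finite-dimensional convex set, and the zero–one law removes the conditioning (Lemma 2.1).
- Subtracting the bounded function $M\tanh(U/M)$ makes $U$ so small that a direct computation gives $LSI$, with no separate spectral gap argument (Lemma 2.2).
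- Given the moduli $|\hat u(j)|$, each nonzero Fourier mode of $|u|^2$ is a sum of *independent* terms (Lemma 4.2).

The conditioning is a familiar device from spin systems. The statement of Lemma 2.2 is of the type proved in [1]. Its computation for small potentials, including the choice of centring, follows Cattiaux and Guillin [10, section 2]; we have not seen the reduction to small potentials elsewhere. The independence in Lemma 4.2 sharpens the extremal index observation in [3, Lemma 8.2].

In 1D, convexity and bounded perturbation were used by Blower, Brett and Doust [4], by Carlen, Fröhlich, Lebowitz and Wang [9] with a soft cutoff, and by Li, Li and Tolomeo [14]. The last of these papers treats the sharp cutoff for $2\le p\le4$ by penalization, and leaves $p>4$ open.

Section 2 contains the general lemmas. Section 3 recovers Theorems 3.2 and 5.2 of [3] and treats some higher powers in 1D. Section 4 proves the main theorem and does not depend on section 3. We do not revisit sections 4 and 7 of [3], or its Proposition 8.4 on the Cauchy problem.

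## 2. Metric measure spaces on convex sets

We use the following standard facts about probability measures.

**(a) Convexity** [6, Proposition 3.1]. Let $K\subset\mathbf R^r$ be bounded, open and convex, and let $H$ be smooth on $\mathbf R^r$ with $\mathrm{Hess}\,H\ge\alpha I$ on $K$, where $\alpha>0$. Then the probability measure proportional to $\mathbf I_Ke^{-H}dx$ satisfies (1.2) for smooth $f$. By density it does so for all $f\in W^{1,2}(K)$.

**(b) Bounded perturbation** [11]. If a measure satisfying $LSI(\alpha)$ is multiplied by $e^b$, where $|b|\le M$, and normalized, then the result satisfies $LSI(e^{-2M}\alpha)$.

**(c) Entropy inequalities** [2, section 5.1]. $LSI(1)$ for $\gamma$ implies $\int g^2d\gamma\le\int|\nabla g|^2d\gamma$ when $\int g\,d\gamma=0$. For any probability measure $\sigma$, Jensen's inequality gives
$$\int Wg^2d\sigma\le \mathrm{Ent}_\sigma(g^2)+\int g^2d\sigma\,\log\int e^Wd\sigma\qquad(W\ge0).\tag{2.1}$$
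Rothaus's inequality [17; 2, Lemma 5.1.4] states that
$$\mathrm{Ent}_\sigma\bigl((h+c)^2\bigr)\le \mathrm{Ent}_\sigma(h^2)+2\int h^2d\sigma\qquad(c\in\mathbf R).\tag{2.2}$$

**(d) Transportation** [16, 5]. If an absolutely continuous $\sigma$ on $\mathbf R^r$ satisfies $LSI(\alpha)$, then $W_2(\omega,\sigma)^2\le(2/\alpha)\mathrm{Ent}(\omega\mid\sigma)$ for every probability measure $\omega$. Here $W_2$ is the quadratic Wasserstein distance and $\mathrm{Ent}(\omega\mid\sigma)$ is the relative entropy.

A *slice* of $\Omega$ is a set $\Omega\cap(y+P_nX)$. Slices are bounded, convex and finite-dimensional.

**Lemma 2.1.** *Let $\alpha>0$. Suppose that $e^U\in L^1(\gamma)$, and that for every $n$, on almost every slice, $U$ is a polynomial with*
$$U''(u)[w,w]\le(1-\alpha)\|w\|_{H^1}^2\qquad(w\in P_nX).$$
*Then $\nu$ satisfies $LSI(\alpha)$. In particular, $\gamma$ satisfies $LSI(1)$.*

**Proof.** Let $f$ be bounded and admissible with $|\nabla f|\in L^2(\nu)$, and let $F_n=\mathbf E_\nu(f^2\mid u-P_nu)$. Given $u-P_nu$, the measure $\nu$ has density proportional to $\exp(U-\frac12\|P_nu\|_{H^1}^2)$ on a slice. By Fubini's theorem, $f$ belongs to $W^{1,2}$ of the interior of almost every slice. We apply (a) on each slice and integrate, obtaining
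$$\int f^2\log f^2\,d\nu-\int F_n\log F_n\,d\nu\le\frac2\alpha\int|\nabla f|^2d\nu .$$
By Kolmogorov's zero–one law, the tail $\sigma$-algebra of $(x_k)$ is trivial under $\mu$, and hence under $\nu\ll\mu$. So the bounded reverse martingale $F_n$ converges almost surely to $\int f^2d\nu$, and (1.2) follows. $\square$

**Lemma 2.2.** *Suppose that $U$ is admissible and*
$$\int\exp\bigl(|U|+3|\nabla U|^2\bigr)d\gamma<\infty.\tag{2.3}$$
*Then $\nu$ satisfies $LSI(\alpha)$ for some $\alpha>0$.*

**Proof.** Let $R=U-M\tanh(U/M)$, so that $\nabla R=\tanh^2(U/M)\nabla U$. The function $W=|R|+3|\nabla R|^2$ is at most $|U|+3|\nabla U|^2$, and tends to zero almost everywhere as $M\to\infty$. By dominated convergence, we can fix $M$ with $\int e^Wd\gamma\le e$. Since $|U-R|\le M$, it suffices by (b) to treat $d\sigma=z^{-1}e^Rd\gamma$, where $z=\int e^Rd\gamma\le e$.

Let $f$ be bounded and admissible, with $I=\int|\nabla f|^2e^Rd\gamma$ finite. Choose $c$ so that $g=(f-c)e^{R/2}$ has $\int g\,d\gamma=0$, and let $J=\int|\nabla g|^2d\gamma$. The product rule gives
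$$J\le 2I+\frac12\int|\nabla R|^2g^2d\gamma,\tag{2.4}$$
which is finite because $|\nabla R|^2e^R\le e^W$. As $\gamma$ satisfies $LSI(1)$, we obtain from (c) in turn
$$\mathrm{Ent}_\gamma(g^2)\le2J,\qquad\int g^2d\gamma\le J,\qquad\int\bigl(|R|+3|\nabla R|^2\bigr)g^2d\gamma\le3J.\tag{2.5}$$
Hence (2.4) gives $J\le2I+J/2$, so $J\le4I$. Now (2.2), with $h=f-c$, and (2.5) give
$$z\,\mathrm{Ent}_\sigma(f^2)\le \mathrm{Ent}_\gamma(g^2)+\int(2+\log z-R)\,g^2d\gamma\le2J+3J+3J\le32I .$$
Since $I=z\int|\nabla f|^2d\sigma$, the measure $\sigma$ satisfies $LSI(1/16)$. Therefore $\nu$ satisfies $LSI(e^{-2M}/16)$. $\square$

From now on $W_2$ refers to the cost $\|u-v\|_X^2$. Sturm's $L^2$ transportation distance $\mathrm D_{L^2}$ [18] is an infimum over couplings of both the metrics and the measures. For two subsets of $X$ carrying probability measures, the norm of $X$ couples the metrics, so $\mathrm D_{L^2}\le W_2$. We write $P_n\omega$ for the image of a measure $\omega$ under $P_n$.

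**Lemma 2.3.** *(i) If $\nu$ satisfies $LSI(\alpha)$, then $W_2(\omega,\nu)^2\le(2/\alpha)\mathrm{Ent}(\omega\mid\nu)$ for every probability measure $\omega$ on $\Omega$.*

*(ii) Let $\nu_n$ be probability measures proportional to $G_n\mu$, where $(G_n)$ is bounded in $L^2(\mu)$ and converges in probability to $\mathbf I_\Omega e^U$. If each $P_n\nu_n$ is carried by $\Omega$, then $W_2(P_n\nu_n,\nu)\to0$.*

**Proof.** (i) The marginal $P_n\nu$ inherits $LSI(\alpha)$ in the coordinates $x_k$. Projection decreases relative entropy, and $\|\cdot\|_X\le\|\cdot\|_{H^1}$, so (d) gives
$$W_2(P_n\omega,P_n\nu)^2\le(2/\alpha)\mathrm{Ent}(\omega\mid\nu).$$
By bounded convergence, $W_2(P_n\omega,\omega)^2\le\int\|u-P_nu\|_X^2d\omega\to0$, and likewise for $\nu$. Now let $n\to\infty$.

(ii) By uniform integrability, $G_n$ converges in $L^1(\mu)$. So there are couplings of $u_n\sim\nu_n$ with $u\sim\nu$ such that $\mathbf P(u_n\ne u)\to0$. Then
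$$\mathbf E\|P_nu_n-u\|_X^2\le(\mathrm{diam}\,\Omega)^2\,\mathbf P(u_n\ne u)+\int\|P_nu-u\|_X^2d\nu\to0.\qquad\square$$

## 3. Periodic NLS and KdV equations in 1D

Let $D=1$ and $\Omega=\Omega_N=\{u:\int|u|^2\le N\}$, where $N>0$. This ball has finite diameter and positive $\mu$-measure. For NLS the field is complex and $U=\frac\lambda p\int|u|^p$. For KdV it is real and $U=\frac\lambda6\int u^3$.

As in [3], we start from the existence theorem for these Gibbs measures [13, 7, 15]:
$$\int_{\Omega_N}\exp\Bigl(c\int_{\mathbf T}|u|^p\Bigr)\mu(du)<\infty\qquad(c,N>0,\ 0\le p<6).\tag{3.1}$$
The Cauchy–Schwarz inequality for Fourier series gives
$$\|w\|_{L^\infty}^2\le(\pi^2/3)\|w\|_{H^1}^2.\tag{3.2}$$
The truncated Gibbs measure $\omega_n$ has density proportional to $\exp(U(u)-\frac12\|u\|_{H^1}^2)$ on $\Omega_N\cap P_nX$.

**Theorem 3.1.** *Let $\lambda\ge0$. Put $\alpha=1-\pi^2\lambda N$ for the cubic NLS ($p=4$), and $\alpha=1-\pi\lambda\sqrt{N/3}$ for KdV. If $\alpha>0$, then $\nu$ satisfies $LSI(\alpha)$. In both cases, whatever the sign of $\alpha$, the spaces $(\Omega_N\cap P_nX,\|\cdot\|_{L^2},\omega_n)$ converge in $\mathrm D_{L^2}$ to $(\Omega_N,\|\cdot\|_{L^2},\nu)$.*

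This contains Theorems 3.2 and 5.2 of [3], whose constants are $1-14\pi^2\lambda N/3$ and $1-\pi^2\lambda\sqrt N/3$.

**Proof.** Almost every field is bounded, so $U$ is a polynomial on almost every slice. In the two cases, respectively,
$$U''(u)[w,w]=\lambda\int\bigl(|u|^2|w|^2+2(\Re\,\bar uw)^2\bigr)\le3\lambda N\|w\|_{L^\infty}^2,$$
$$U''(u)[w,w]=\lambda\int uw^2\le\lambda\sqrt N\,\|w\|_{L^\infty}\|w\|_{L^2}.$$
So (3.2) and Lemma 2.1 give $LSI(\alpha)$.

For convergence, we apply Lemma 2.3(ii) to $G_n=(\mathbf I_{\Omega_N}e^U)\circ P_n$, for which $P_n\nu_n=\omega_n$. We have $\|P_nu\|_{L^2}\uparrow\|u\|_{L^2}$ and $P_nu\to u$ in $L^4(\mu\otimes d\theta)$, so $G_n\to\mathbf I_{\Omega_N}e^U$ in probability.

The $L^2$ bound follows as in [14, Lemma 2.4]. The field $y=u-P_nu$ is symmetric and independent of $P_nu$, and $\|y\|_{L^2}\le1$ has probability at least $\mu(\Omega_1)$. Jensen's inequality in $y$ on this event gives, for $p=3,4$,
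$$\mu(\Omega_1)\int\mathbf I_{\Omega_N}(P_nu)\,e^{c\int|P_nu|^p}d\mu\le\int_{\Omega_{N+1}}e^{c\int|u|^p}d\mu .$$
The right-hand side is finite by (3.1). $\square$

Lemma 2.2 removes the restriction on $\lambda$, at the cost of the explicit constant.

**Proposition 3.2.** *Let $\lambda\in\mathbf R$ and $N>0$. The Gibbs measure satisfies $LSI(\alpha)$ for some $\alpha>0$ in each of these cases:*

*(i) KdV, or NLS with $2\le p<5$, on $\Omega_N$;*

*(ii) NLS with $p=6$ on $\Omega=\{u\in\Omega_N:\|u\|_{H^s}^2\le\kappa\}$, where $1/4<s<1/2$ and $\kappa>0$.*

**Proof.** Take $p=3$ for KdV. The function $U$ is $C^1$ on almost every slice, and $|\nabla U|\le C\int|u|^{p-1}$ by (3.2). It remains to verify (2.3).

(i) By Cauchy–Schwarz, $|\nabla U|^2\le C^2N\int|u|^{2p-4}$. Since $2p-4<6$, (3.1) applies.

(ii) The set $\Omega$ is closed and convex. It has positive measure, being a neighbourhood of zero in $H^s$, which carries $\mu$. By Sobolev's inequality it is bounded in $L^q$ for some $4<q\le5$. Hence $|U|\le C\|u\|_{L^\infty}^{6-q}$ and $|\nabla U|^2\le C\|u\|_{L^\infty}^{10-2q}$ on $\Omega$. Both exponents are less than $2$, and $\int\exp(\delta\|u\|_{L^\infty}^2)d\mu<\infty$ for some $\delta>0$ by Fernique's theorem. $\square$

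**Remark.** Part (ii) contains [3, Proposition 6.1(ii)]. The proof of (i) is unchanged if one includes the zero mode and replaces the weights $|j|^2$ by $1+|j|^2$, since (3.1) holds for that Gaussian measure too; see [14, Proposition 1.1]. This answers the question in [14] for $4<p<5$. We make no claim about $5\le p<6$ on $\Omega_N$.

## 4. The Gross–Pitaevskii equation in 2D

Let $D=2$, $s>0$ and $0\le\varepsilon<1/4$. Under $\mu$ we have $\hat u(j)=g_j/|j|$ for $j\neq0$, where the real and imaginary parts of the $g_j$ are independent standard Gaussian variables. The cutoff set of [3, (8.3)] is
$$\Omega=\bigl\{u\in H^{-s}:\ \|u\|_{H^{-s}}\le K_1,\quad|\hat u(j)|\le K_2|j|^{-3/4-\varepsilon}\ \text{ for all }j\ne0\bigr\}.\tag{4.1}$$
It is closed, bounded and convex. Membership of $\Omega$ depends only on the moduli $|\hat u(j)|$, and
$$\sum_j|\hat u(j)|^3\le B:=K_2^3\sum_{j\ne0}|j|^{-9/4}<\infty\qquad(u\in\Omega).\tag{4.2}$$

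The $m$th Fourier coefficient of $|P_nu|^2$ is
$$q_{m,n}(u)=\sum_{j:\ |j|,|j+m|\le n}\hat u(j+m)\overline{\hat u(j)}.$$
For a real potential $V$, the renormalized interaction $U$ of [3, (8.14)] is the limit of
$$U_n(u)=\frac\lambda4\int_{\mathbf T^2}\Bigl(V*\Bigl(|P_nu|^2-\int|P_nu|^2\Bigr)\Bigr)|P_nu|^2=\frac\lambda4\sum_{m\ne0}\hat V(m)\,|q_{m,n}(u)|^2.\tag{4.3}$$

**Theorem 4.1.** *Let $\lambda\in\mathbf R$, and let $V$ be real with $A=\sum_{m\ne0}|\hat V(m)|<\infty$.*

*(i) The measure $\mu(\Omega)$ tends to $1$ as $K_1,K_2\to\infty$.*

*(ii) Whenever $\mu(\Omega)>0$, the $U_n$ converge in $L^1(\gamma)$ to a function $U$ with $e^U\in L^1(\gamma)$, and the Gibbs measure $\nu$ satisfies $LSI(\alpha)$ for some $\alpha>0$.*

*(iii) For this $\alpha$, the cost $\|u-v\|_{H^{-s}}^2$ and every probability measure $\omega$ on $\Omega$,*
$$W_2(\omega,\nu)^2\le\frac2\alpha\,\mathrm{Ent}(\omega\mid\nu).$$

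**Remark.** Theorem 8.1 of [3] has $0<s<1/4$, $0<\varepsilon<1/8$ and $V\in H^{1+2s}$, and asserts the existence of a suitable $\lambda>0$. Under those hypotheses $A<\infty$ by Cauchy–Schwarz, and $|\nabla f|=\|\nabla f\|_{H^{-1}}\le\|\nabla f\|_{H^{-s}}$. So Theorem 4.1 contains all three parts of that theorem.

**Proof.** (i) Markov's inequality and the identity $\mathbf P(|g_j|>t)=e^{-t^2/2}$ give
$$1-\mu(\Omega)\le\frac2{K_1^2}\sum_{j\ne0}|j|^{-2-2s}+\sum_{j\ne0}\exp\bigl(-K_2^2|j|^{1/2-2\varepsilon}/2\bigr),$$
which tends to zero. The other parts rest on one estimate.

**Lemma 4.2.** *Suppose that $\mu(\Omega)>0$ and $m\ne0$. Then $q_{m,n}$ converges $\gamma$-almost surely to a limit $q_m=q_{m,\infty}$, and*
$$\int\exp\bigl(\kappa|q_{m,n}|^2\bigr)d\gamma\le2\exp(32\kappa^3B^4)\qquad(\kappa>0,\ 1\le n\le\infty).\tag{4.4}$$

**Proof.** Write $\hat u(j)=|\hat u(j)|\zeta_j$, adding an independent uniform phase $\zeta_0$, and condition on all the moduli. The cutoff does not involve the phases, so under $\gamma$ the $\zeta_j$ are still independent and uniform on the unit circle.

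The same is true of the variables $\xi_j=\zeta_{j+m}\bar\zeta_j$. Indeed, list any finitely many of them in nondecreasing order of $j\cdot m$. Each $\xi_j$ then contains the factor $\zeta_{j+m}$, which occurs in none of its predecessors.

Now $q_{m,n}$ is a partial sum of $\sum_jc_j\xi_j$, where $c_j=|\hat u(j)\hat u(j+m)|$. By (4.2) and Cauchy–Schwarz, $\sum_jc_j^{3/2}\le B$. In particular $\sum_j c_j^2<\infty$, so these sums of independent centred terms converge almost surely.

Let $n<\infty$ and $t=1/(4\kappa B)$. The terms of $q_{m,n}$ with $c_j>t^2$ have total modulus at most $B/t$. The remaining terms have $\sum c_j^2\le Bt$; call their sum $Y$. In the expansion of $\mathbf E\,Y^k\bar Y^k$, a term survives only when its second list of $k$ indices is a rearrangement of its first. Hence $\mathbf E|Y|^{2k}\le k!\,(Bt)^k$, and so
$$\mathbf E\,e^{\kappa|q_{m,n}|^2}\le e^{2\kappa B^2/t^2}\,\mathbf E\,e^{2\kappa|Y|^2}\le e^{32\kappa^3B^4}\sum_{k\ge0}(2\kappa Bt)^k=2e^{32\kappa^3B^4}.$$
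We integrate over the moduli, and use Fatou's lemma for $n=\infty$. $\square$

**Conclusion of the proof of Theorem 4.1.** (ii) We may assume that $A>0$, since otherwise $\nu=\gamma$. By Lemma 4.2, $|q_{m,n}|^2\to|q_m|^2$ in $L^1(\gamma)$, with norms bounded uniformly in $m$ and $n$. Hence $U_n$ converges in $L^1(\gamma)$ to
$$U=\frac\lambda4\sum_{m\ne0}\hat V(m)|q_m|^2.$$
For $n\le\infty$, consider the average $S_n=A^{-1}\sum_{m\ne0}|\hat V(m)|\,|q_{m,n}|^2$. Jensen's inequality and (4.4) give
$$\int e^{\kappa S_n}d\gamma\le2\exp(32\kappa^3B^4)\qquad(\kappa>0).\tag{4.5}$$

Almost every $u\in\Omega$ is such that all the $q_m(u)$ exist and $S_\infty(u)<\infty$. For such $u$ and any mean-zero trigonometric polynomial $w$, we have
$$q_m(u+w)=q_m(u)+\sum_j\Bigl(\hat w(j)\overline{\hat u(j-m)}+\overline{\hat w(j)}\,\hat u(j+m)\Bigr)+q_m(w).$$
The last term has modulus at most $\|w\|_{L^2}^2$. By (4.2) and Hölder's inequality with exponents $3,6,2$, the middle term has modulus at most $L\|w\|_{H^1}$, where
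$$L=2B^{1/3}\Bigl(\sum_{j\ne0}|j|^{-6}\Bigr)^{1/6}.$$
Both bounds are uniform in $m$. So on every slice through $u$, the series for $U$ converges to a polynomial and may be differentiated term by term. Thus $U$ is admissible, and
$$|U|\le\frac{|\lambda|A}4S_\infty,\qquad|\nabla U|\le\frac{|\lambda|L}2\sum_{m\ne0}|\hat V(m)|\,|q_m|\le\frac{|\lambda|LA}2S_\infty^{1/2}.$$
Now (4.5) implies (2.3), and Lemma 2.2 gives $LSI(\alpha)$.

(iii) This follows from (ii) and Lemma 2.3(i). $\square$

Finally we recover [3, Corollary 8.3]. Let $\nu_n$ be the probability measure proportional to $e^{U_n}\gamma$, and let $\omega_n=P_n\nu_n$.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1(ii), the spaces $(\Omega\cap P_nX,\|\cdot\|_{H^{-s}},\omega_n)$ converge in $\mathrm D_{L^2}$ to $(\Omega,\|\cdot\|_{H^{-s}},\nu)$.*

**Proof.** The functions $G_n=\mathbf I_\Omega e^{U_n}$ converge in probability to $\mathbf I_\Omega e^U$. They are bounded in $L^2(\mu)$ by (4.5), since $|U_n|\le|\lambda|AS_n/4$. As $P_n\Omega\subset\Omega$, Lemma 2.3(ii) applies. $\square$
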